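# The Critical Rank of Robust Local-Smooth Principal Component Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The RCCTV-RPCA model of Hu et al. accelerates robust PCA on smooth images by confining the estimate to $R$ coefficient images. Its recovery guarantee concerns the global minimizer of a nonconvex problem. We study the *critical rank*, the value of $R$ from which every local minimizer is global for all data. Consider large periodic square images with $n$ pixels and $B\le n$ bands, and a sparsity weight $\lambda$ with $\Lambda=\lambda^2nB\in[n^{-1/4},n]$. We prove that the critical rank lies between $c\min\{K,B/\log n\}$ and $\min\{CK,B\}$, where
$$K=\Lambda^{1/3}\big(n\log(en/\Lambda)\big)^{2/3}.$$
The exponent and the logarithm come from the spectrum of the discrete wave operator. If the two gradient maps are stacked into one matrix, the regularizer changes by at most a factor of two, but the bounds hold with $K=\sqrt{\Lambda n}$ instead. The lower bounds use outliers at random locations with values designed in advance, and they create a wrong local minimizer for every entrywise positive clean image. With the recommended weight $\lambda=1/\sqrt n$ and $n\ge CB^3\log^4n$, the critical rank is exactly $B$.

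## Introduction

Robust principal component analysis (RPCA) recovers a low-rank matrix $X_0$ from $Y=X_0+S_0$, where $S_0$ is sparse, by minimizing a nuclear norm plus an $\ell_1$ norm (Candès et al. 2011). In hyperspectral images and videos, the columns of $X_0\in\mathbb R^{n\times B}$ are also locally smooth. Correlated total variation (CTV) encodes this by applying the nuclear norm to gradient maps (Peng et al. 2022). The resulting program is convex, but its solver repeatedly decomposes $n\times B$ matrices.

To lower this cost, Hu et al. (2026) write $X=UV^\top$, with $V\in\mathbb R^{B\times R}$ and $V^\top V=I$, and regularize $U$. They call this representative coefficient CTV (RCCTV). Since $\|\nabla_iU\|_*=\|\nabla_iX\|_*$, their model is
$$\min_{\operatorname{rank}X\le R}\ F(X):=J(X)+2\lambda\|Y-X\|_1, \tag{1}$$
with the *directional* regularizer
$$J(X)=\|\nabla_1X\|_*+\|\nabla_2X\|_*. \tag{2}$$
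They also write the regularizer as one nuclear norm of the spatial gradient. Read literally, this is the *stacked* form
$$J(X)=\|\nabla X\|_*,\qquad \nabla=\begin{bmatrix}\nabla_1\\ \nabla_2\end{bmatrix}. \tag{3}$$
The values of (2) and (3) are within a factor of two of each other.

The speed of (1) comes from local updates with $R\ll B$, whereas its guarantee describes the global minimizer. This leads to our question: *How small can $R$ be before wrong local minimizers appear?*

Existing landscape results do not answer it. For the $\ell_1$ loss, absence of spurious minima is known in rank-one settings (Fattahi and Sojoudi 2020; Josz and Lai 2022), and Gong, Lai, and Ma (2026) describe the geometry near the true solution in higher rank. For smooth losses with a nuclear norm penalty, McRae (2024) bounds the solution rank, and McRae and Zhang (2026) obtain sharp landscape thresholds. Both rely on restricted isometry or its nonlinear analogue. Spurious minima at large search rank are also known for semidefinite programs (O'Carroll, Srinivas, and Vijayaraghavan 2022). None of these works treats a norm of gradients. As Table 1 shows, gradients make the answer depend on the image resolution.

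| Regularizer | Governing operator | Critical rank |
|---|---|---|
| Directional form (2) | $\nabla_1^\top\nabla_1-\nabla_2^\top\nabla_2$ | $\Theta\big((n\log n)^{2/3}\big)$ |
| Stacked form (3) | $\nabla$ | $\Theta(n^{1/2})$ |
| Either form plus $\lVert X\rVert_*$ | Identity | $O(1)$ |

Table 1: The critical rank for $\lambda=1/\sqrt{nB}$ and $n^{2/3}\log^{5/3}n\le B\le n$.

Our contributions, all for periodic square images, are as follows.

- **Upper Bound.** The coefficient images of every local minimizer under (2) approximately solve the discrete wave equation. This bounds their number, and shows that all local minimizers are global once $R\ge176K$.
- **Lower Bound.** We construct sharp spurious minimizers up to rank $c\min\{K,B/\log n\}$. For $B\ge K\log n$, this matches the upper bound up to a constant.
- **High Resolution.** For $\lambda=1/\sqrt n$ and $n\ge CB^3\log^4n$, every $R<B$ admits a spurious minimizer. Only the convex model $R=B$ is free of them for all data.

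**Notations.** Images live on $\mathbb Z_N^2$, with $n=N^2$ and $1\le R\le B\le n$. The operators $\nabla_1,\nabla_2$ are periodic forward differences, as in FFT-based solvers. Put $\Delta_i=\nabla_i^\top\nabla_i$ and $\Delta=\Delta_1+\Delta_2$. At frequency $(k_1,k_2)$, the eigenvalue of $\Delta_i$ is $4\sin^2(\pi k_i/N)$. We write both forms as $J(X)=\sum_i\|D_iX\|_*$, where $(D_i)$ is $(\nabla_1,\nabla_2)$ or the single operator $\nabla$.

The norms $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral or Euclidean norm. The letters $c,C$ denote positive numerical constants, and $n$ exceeds a numerical constant. The random set $\Omega$ contains each entry independently with probability $\rho\in(0,1)$, and $P_\Omega$ keeps the entries in $\Omega$.

"With high probability" means with probability at least $1-n^{-12}$. If $\rho nB$ is an integer, then $|\Omega|=\rho nB$ has probability at least $1/(nB+1)$. Such statements therefore also hold for a uniform support of that size, with probability at least $1-2n^{-10}$.

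## The Critical Rank of the RCCTV Regularizer

We first define the quantity of interest. We then give the guarantee, the lower bounds, and the consequences for exact recovery. All proofs are in the Supplementary Material.

### RCCTV-RPCA Model

A *local minimizer* of (1) is a feasible $X$ that minimizes $F$ among nearby feasible matrices. It is *spurious* if it is not global. We work with $X$ itself, so that the notion does not depend on unused columns of $V$. Every factorization of a local minimizer is locally optimal in $(U,V)$, so our lower bounds also apply in those variables.

**Definition 1.** *Given $n,B,\lambda$, the critical rank $R^\star$ is the least positive integer such that (1) has no spurious local minimizer for any $Y$ and any $R\ge R^\star$.*

Convexity gives $R^\star\le B$. For $\Lambda=\lambda^2nB\le n$, define
$$K=\begin{cases}\Lambda^{1/3}\big(n\log(en/\Lambda)\big)^{2/3}&\text{for the directional form},\\[2pt] \sqrt{\Lambda n}&\text{for the stacked form}.\end{cases} \tag{4}$$
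The recommended weight $\lambda=1/\sqrt n$ corresponds to $\Lambda=B$. Each result below covers both forms.

### Theoretical Guarantee

**Theorem 1.** *Let $n^{-1/4}\le\Lambda\le n$. For every $Y$ and $R$, each local minimizer of (1) has rank at most $88K$. If $R\ge176K$, each local minimizer minimizes $F$ over all $n\times B$ matrices.*

Using spare rank to certify global optimality goes back to Burer and Monteiro (2003). For a single nuclear norm, the rank can be bounded by counting the large singular values of a subgradient (McRae 2024). The difficulty in (2) is that the subgradients of the two terms can cancel. We show that cancellation forces any orthonormal basis $Q$ of the column space to satisfy
$$\|(\Delta_1-\Delta_2)Q\|_F^2\le64\Lambda. \tag{5}$$
The wave operator $\Delta_1-\Delta_2$ has many more small singular values than $\nabla$. This is why the two forms have different critical ranks.

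### Lower Bounds

**Theorem 2.** *Let $n^{-1/4}\le\Lambda\le n$ and*
$$1\le R\le c\min\{\rho^2K,\ \rho B/\log n\}. \tag{6}$$
*For every entrywise positive $X_0$ and every $\epsilon>0$, there is a deterministic rank-$R$ matrix $X^\sharp$ with $\|X^\sharp\|_1\le\epsilon$ and the following property. If $S_0=P_\Omega(X^\sharp-X_0)$, then with high probability*
$$F(X)\ge F(X^\sharp)+\tfrac14\lambda\rho\,\|X-X^\sharp\|_1$$
*for all feasible $X$ near $X^\sharp$. On the same event, this holds for every larger value of $\lambda$.*

The outliers copy a faint low-rank matrix that uses the entire rank budget. Its singular spaces are orthogonal to the constant vectors, so the clean entries exert no first-order pull on average. Singular spaces orthogonal to the signal also appear in the counterexamples of McRae and Zhang (2026). The new step here is to construct a matrix of very high rank whose two directional subgradients almost cancel, entry by entry.

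When the image is large compared with the number of bands, the logarithm in (6) can be removed.

**Theorem 3.** *Let $\lambda\le1/\sqrt n$, $\rho\le c/\log n$, and $\rho^4\Lambda n\ge CB^4$. For every $1\le R<B$, every entrywise positive $X_0$, and every $\epsilon>0$, there is a deterministic $X^\sharp$ with $\|X^\sharp\|_1\le\epsilon$ and the following property. If $S_0=P_\Omega(X^\sharp-X_0)$, then with high probability (1) has a local minimizer $\hat X$ with $\|\hat X\|_1\le\epsilon$.*

Together, the three theorems give our main result.

**Corollary 1.** *For $n^{-1/4}\le\Lambda\le n$,*
$$c\min\{K,\ B/\log n\}\ \le\ R^\star\ \le\ \min\{\lceil176K\rceil,\ B\}.$$
*If $\lambda=1/\sqrt n$, then $R^\star\ge cB/\log n$. If in addition $n\ge CB^3\log^4n$, then $R^\star=B$.*

### Consequences for Exact Recovery

The wrong local minimizers occur even when the global minimizer is exactly $X_0$. To show this, we use the incoherence condition of Peng et al. (2022). It is imposed on the gradient maps of $X_0$, whereas Hu et al. state theirs for the gradient maps of $U$.

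**Assumption 1 (Gradient Incoherence).** *The matrix $X_0$ has rank $r\ge1$. For some $\mu\ge1$, the compact SVDs $D_iX_0=L_i\Sigma_iV_i^\top$ satisfy*
$$\max_k\|L_i^\top e_k\|^2\le\frac{\mu r}{n},\qquad \max_k\|V_i^\top e_k\|^2\le\frac{\mu r}{B},\qquad \|L_iV_i^\top\|_\infty\le\sqrt{\frac{\mu r}{nB}}.$$

Those papers state recovery theorems for $\lambda=1/\sqrt n$. We also need smaller weights, so we prove the following version.

**Proposition 1.** *Suppose that Assumption 1 holds, $\mu r\le cB/\log^2n$, $\rho\le1/3$, and*
$$10\sqrt{\frac{\mu r}{nB}}\le\lambda\le\frac{c}{\sqrt{(\rho n+B)\log n}}.$$
*With high probability, for every $S_0$ supported on $\Omega$, the matrix $X_0$ is the unique minimizer of $F$ over all matrices.*

This range contains $1/\sqrt n$ when $\rho$ and $B/n$ are at most a small multiple of $1/\log n$. Wherever Proposition 1 applies and $R\ge r$, the minimizers in Theorems 2 and 3 are spurious for small $\epsilon$. Tuning $\lambda$ cannot remove the dependence on resolution.

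**Corollary 2.** *Let $\rho\le1/3$ and use the directional form.*

1. *Suppose that Assumption 1 holds and $\mu r\le cB/\log^2n$. Set $\lambda=10\sqrt{\mu r/(nB)}$. With high probability, for every $S_0$ supported on $\Omega$, the only local minimizer is $X_0$ whenever $R\ge C(\mu r)^{1/3}(n\log n)^{2/3}$.*
2. *For even $N$, there is an $X_0$ with $\mu=r=1$ such that the following holds. For each $1\le R\le c\min\{\rho^2(n\log n)^{2/3},\rho B/\log n\}$, there are fixed outlier values for which, with high probability, (1) has a local minimizer other than $X_0$ for every $\lambda>0$.*

*For the stacked form, replace $(\mu r)^{1/3}$ by $\sqrt{\mu r}$ and $(n\log n)^{2/3}$ by $\sqrt n$.*

**Remark 1.** If $\beta\|X\|_*$ with $\beta>0$ is added to either form, then $R^\star\le\lceil8\Lambda/\beta^2\rceil$. A zeroth-order term thus removes the dependence on resolution at fixed $\Lambda$.

## Conclusion

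For periodic square images and $n^{-1/4}\le\Lambda\le n$, we determined the critical rank of RCCTV-RPCA up to a constant when $B\ge K\log n$, and up to a factor $O(\log n)$ otherwise. With the recommended weight and $n\ge CB^3\log^4n$, it equals $B$. These are worst-case statements about the landscape. The outlier values are designed, the matrix attaining the exponent $2/3$ is very ill-conditioned, and we make no claim about which minimizer ADMM reaches from a given initialization.

## References

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Burer, S.; and Monteiro, R. D. C. 2003. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2): 329–357.

Candès, E. J.; Li, X.; Ma, Y.; and Wright, J. 2011. Robust principal component analysis? *Journal of the ACM*, 58(3): 11.

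Fattahi, S.; and Sojoudi, S. 2020. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *Journal of Machine Learning Research*, 21.

Gong, P.; Lai, L.; and Ma, J. 2026. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

Hu, M.; Wang, H.; Li, S.; Shi, K.; and Peng, J. 2026. Fast guaranteed robust local-smooth principal component separation.

Josz, C.; and Lai, L. 2022. Nonsmooth rank-one matrix factorization landscape. arXiv:2211.14848.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

McRae, A. D. 2024. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. D.; and Zhang, R. Y. 2026. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

O'Carroll, L.; Srinivas, V.; and Vijayaraghavan, A. 2022. The Burer-Monteiro SDP method can fail even above the Barvinok-Pataki bound. In *Advances in Neural Information Processing Systems*.

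Peng, J.; Wang, Y.; Zhang, H.; Wang, J.; and Meng, D. 2022. Exact decomposition of joint low rankness and local smoothness plus sparse matrices. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45(5): 5766–5781.

Rudin, W. 1959. Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society*, 10: 855–859.

Talagrand, M. 1990. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108: 363–369.

## Supplementary Material

### A. Preliminaries

The *tangent space* at a matrix $A$ is
$$T=\{H:\ y^\top Hz=0\text{ whenever }y^\top A=0\text{ and }Az=0\}.$$
Let $\nu(T)=\max_E\|P_TE\|_F^2$, where $E$ ranges over the standard basis matrices. If $A=L\Sigma V^\top$ is a compact SVD, then $\nu(T)$ is at most the largest squared row norm of $L$ plus that of $V$. The subgradients of the nuclear norm at $A$ are the matrices $LV^\top+W$ with $L^\top W=0$, $WV=0$, and $\|W\|\le1$. We call $LV^\top$ the *polar factor* of $A$.

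For $n^{-1/4}\le\Lambda\le n$, put $\delta=\sqrt{\Lambda/K}$. In the stacked form, $K=n\delta^2\ge1$.

In the directional form, let $\gamma=n/\Lambda\in[1,n^{5/4}]$. Then $\delta=(\gamma\log(e\gamma))^{-1/3}$ and $K=n\delta\log(e\gamma)$. Since $\gamma^{1/3}\le1/\delta\le\gamma^{2/3}$ and $n$ is large,
$$\tfrac13K\le n\delta\log(e/\delta)\le K,\qquad 16/N\le\delta\le1,\qquad K\ge N. \tag{7}$$

### B. Proof of Theorem 1

**Step 1: the optimality condition.** Let $X=UV^\top$ be a local minimizer of rank $k\ge1$, where $V$ has $k$ orthonormal columns. Then $U$ minimizes the convex function $U'\mapsto J(U')+2\lambda\|Y-U'V^\top\|_1$. Hence there are nuclear norm subgradients $G_i$ at $D_iU$, and a matrix $W$ with $\|W\|_\infty\le1$, such that
$$Z:=\sum_iZ_i=2\lambda WV,\qquad Z_i:=D_i^\top G_i.$$
In particular, $\|Z\|_F^2\le4\Lambda$.

By the form of the subgradients, $G_iG_i^\top$ is the identity on the column space of $D_iU$. So, for an orthonormal basis $Q$ of the column space of $U$,
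$$Z_iZ_i^\top Q=D_i^\top D_iQ.$$
In the stacked form, this gives $\|\nabla Q\|_F^2=\|Z^\top Q\|_F^2\le4\Lambda$. In the directional form,
$$(\Delta_1-\Delta_2)Q=(Z_1Z_1^\top-Z_2Z_2^\top)Q=(Z_1Z^\top-ZZ_2^\top)Q.$$
Since $\|Z_i\|\le2$, the right side has Frobenius norm at most $4\|Z\|_F$. This proves (5).

**Step 2: counting frequencies.** Let $A$ be $\nabla$ or $\Delta_1-\Delta_2$, according to the form. Let $\mathcal N$ be the number of singular values of $A$ that are at most $\delta$. Splitting $Q$ along the corresponding right singular space gives
$$k=\|Q\|_F^2\le\mathcal N+\delta^{-2}\|AQ\|_F^2\le\mathcal N+64K.$$

For $A=\nabla$, represent frequencies with $|k_i|\le N/2$. A counted frequency has $|k_i|\le N\delta/4$ for both $i$. Thus $\mathcal N\le(1+N\delta/2)^2\le4K$.

For $A=\Delta_1-\Delta_2$, the eigenvalues are
$$4\sin\frac{\pi(k_1+k_2)}N\,\sin\frac{\pi(k_1-k_2)}N.$$
Let $s,d$ be the distances from $k_1+k_2$ and $k_1-k_2$ to $N\mathbb Z$. The eigenvalue has modulus at least $16sd/n$, and each pair $(s,d)$ arises from at most eight frequencies. At most $2N$ pairs have $sd=0$. The number with $1\le sd\le n\delta$ is at most
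$$\int_0^N\min\{N,n\delta/s\}\,ds=n\delta\log(e/\delta).$$
By (7), $\mathcal N\le24K$. In both forms, therefore, $k\le88K$.

**Step 3: global optimality.** The function $F$ is coercive, so it has an unconstrained minimizer $X^*$. The rank bound with $R=B$ gives $\operatorname{rank}X^*\le88K$. If $R\ge176K$, the segment from $X$ to $X^*$ is feasible. Convexity and local optimality then force $F(X)=F(X^*)$. ∎

**Proof of Remark 1.** Write $U=EP$ with $E^\top E=I$ and $P\succ0$. Now $Z=\sum_iZ_i+\beta E$. Each $Z_i^\top U=G_i^\top D_iU$ is positive semidefinite, so $\langle Z_i,E\rangle=\operatorname{tr}(Z_i^\top UP^{-1})\ge0$. Hence $\beta k\le\langle Z,E\rangle\le2\sqrt{\Lambda k}$, which gives $k\le4\Lambda/\beta^2$. Apply Step 3. ∎

### C. Matrices of High Rank with Small Subgradients

Call $X^\sharp$ a *decoy* if it has rank $R$, its row and column sums vanish, and its tangent space satisfies $\nu(T)\le CR/B$. Positive scaling preserves these properties and the subgradients of $J$.

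Both constructions use the cosine vectors on $B'$ bands,
$$z\mapsto\sqrt{2/B'}\cos\big(\pi\iota(z-\tfrac12)/B'\big),\qquad 1\le z\le B',\quad 1\le\iota<B'. \tag{8}$$
These vectors are orthonormal and have zero sum.

**Lemma 1 (Smooth decoy).** *Let $1\le R<B$ and $R\le n/144$. For either form, there is a decoy $X^\sharp$, with pseudoinverse $M$ and a subgradient $G\in\partial J(X^\sharp)$, such that*
$$\|M\|_\infty\le C\sqrt{\frac R{nB}},\qquad J(X^\sharp)\le\frac{CR^{3/2}}{\sqrt n},\qquad \|G\|_\infty\le\frac{CR}{n\sqrt B}.$$

*Proof.* Choose $R$ disjoint square tiles of side $w=\lfloor N/\lceil\sqrt R\rceil\rfloor\ge N/(4\sqrt R)\ge3$. On each tile, place $\sin^3(2\pi x/w)\sin^3(2\pi y/w)$ for $0\le x,y<w$. Extend it by zero and normalize it to a unit vector $\phi$.

This vector has zero sum. The profile is twice continuously differentiable, and its squared norm before normalization is of order $w^2$. Hence
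$$\|\phi\|_\infty\le C/w,\qquad \omega:=\|D_i\phi\|\asymp1/w,\qquad\|\Delta\phi\|_\infty\le C/w^3.$$
The lower bound on $\omega$ holds because the one-dimensional profile rises from zero to a constant within $w$ steps. By symmetry, $\omega$ does not depend on $i$.

Let $\Phi$ collect the $R$ vectors, and let $V$ collect the first $R$ vectors (8) with $B'=B$. Then $X^\sharp=\Phi V^\top$ is a decoy, and $M=V\Phi^\top$ has entries of modulus at most $C/(w\sqrt B)$.

The columns of $D_i\Phi$ have disjoint supports, so $D_iX^\sharp$ has $R$ singular values equal to $\omega$. Thus $J(X^\sharp)\le2R\omega$, and $G=\Delta\Phi V^\top/\omega$ is a subgradient. Each row of $\Delta\Phi$ has at most three nonzero entries, so $\|G\|_\infty\le C/(w^2\sqrt B)$. ∎

The directional form admits decoys of much higher rank. We use the following elementary fact to control the signs of their polar factors.

**Lemma 2.** *Let $A=Q\Gamma$, where $Q$ has $R$ orthonormal columns and $\Gamma$ is upper triangular with positive diagonal. As $\eta\downarrow0$, the polar factor of $A\operatorname{diag}(1,\eta,\dots,\eta^{R-1})$ tends to $Q$.*

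*Proof.* The polar factor is $QO_\eta$, where $O_\eta$ is orthogonal and $O_\eta^\top\Gamma\operatorname{diag}(\eta^j)$ is symmetric positive definite. Thus the bounded matrix $O_\eta^\top\Gamma$ has positive diagonal, and its $(i,j)$ entry is $\eta^{i-j}$ times its $(j,i)$ entry. For every limit point $O$, the matrix $O^\top\Gamma$ is therefore upper triangular with nonnegative diagonal. So is the orthogonal matrix $O^\top$, which forces $O=I$. ∎

**Lemma 3 (Wave decoy).** *Use the directional form, with $n^{-1/4}\le\Lambda\le n$ and $1\le R\le c\min\{K,B\}$. There is a decoy $X^\sharp$ with a subgradient $G\in\partial J(X^\sharp)$ such that $\|G\|_\infty\le C\lambda\sqrt{R/K}$.*

*Proof.* **Step 1: making the two directions cancel.** Let
$$f=\sqrt{2/n}\cos(2\pi x/N),\qquad g=\sqrt{2/n}\cos(2\pi y/N),$$
so that $\nabla_2f=\nabla_1g=0$. Let $h_1,\dots,h_{R-1}$ be waves
$$\pm\sqrt{2/n}\cos\big(2\pi(k_1x+k_2y)/N\big)$$
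at distinct frequencies with $0<k_2<k_1<N$. Together with $f,g$, they are orthonormal and have zero sum. They satisfy $\Delta_1h_j=a_j^2h_j$ and $\Delta_2h_j=b_j^2h_j$, where $a_j=2\sin(\pi k_1/N)$ and $b_j=2\sin(\pi k_2/N)$ are positive.

Put $h_R=0$. For orthonormal $v_0,\dots,v_{R-1}\in\mathbb R^B$ and small $\theta,\eta>0$, define
$$u_j=f+(-1)^jg+\theta^{j+1}h_{j+1},\qquad X^\sharp=\sum_{j=0}^{R-1}\eta^ju_jv_j^\top.$$
For $1\le j<R$,
$$\nabla_1(u_j-u_{j-1})=\theta^j\nabla_1(-h_j+\theta h_{j+1}),\qquad \nabla_2(u_j+u_{j-1})=\theta^j\nabla_2(h_j+\theta h_{j+1}).$$
Each list $(\nabla_iu_j)_j$ is therefore linearly independent, and $X^\sharp$ has rank $R$.

Gram–Schmidt orthonormalization is unchanged by positive rescaling and by adding multiples of earlier vectors. As $\theta\downarrow0$, the orthonormalizations of the two lists thus converge to the normalized versions of
$$(\nabla_1f,-\nabla_1h_1,\dots,-\nabla_1h_{R-1})\quad\text{and}\quad(\nabla_2g,\nabla_2h_1,\dots,\nabla_2h_{R-1}).$$

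Let $G=\sum_i\nabla_i^\top E_i\in\partial J(X^\sharp)$, where $E_i$ is the polar factor of $\nabla_iX^\sharp$. Choose first $\theta$ and then $\eta$ small. By Lemma 2, $G$ is then arbitrarily close to
$$G_0=2\sin(\pi/N)(f+g)v_0^\top-\sum_{j=1}^{R-1}(a_j-b_j)h_jv_j^\top. \tag{9}$$
It remains to choose the frequencies, the signs, and the $v_j$ so that $G_0$ is entrywise small.

**Step 2: the frequencies.** Choose the integer $p$ with $N/16<2^p\le N/8$, and put $q=2p-\lceil\log_2(1/\delta)\rceil$. By (7), $p\le q\le2p$ and $n\delta/512\le2^q\le n\delta$.

For each $i=q-p,\dots,p$, form a box of $2^q$ frequencies $(k_1,k_2)=(s+d,s-d)$, where
$$s=\lfloor N/2\rfloor-2^i-\alpha,\qquad d=1+\alpha',\qquad0\le\alpha<2^i,\quad0\le\alpha'<2^{q-i}.$$
The boxes are disjoint. Since $N/4<s<N/2$ and $1\le d\le N/8$, their frequencies satisfy $0<k_2<k_1<N$. In box $i$,
$$a_j-b_j=4\cos(\pi s/N)\sin(\pi d/N). \tag{10}$$
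The cosine is positive, monotone in $\alpha$, and at most $\pi2^{i+1}/N$. The sine is positive, monotone in $\alpha'$, and at most $\pi2^{q-i}/N$. The product of these two bounds is at most $C\delta$.

There are $\tau=2p-q+1\ge\log(e/\delta)$ boxes. By (7), they contain $\tau2^q\ge K/1536\ge R$ frequencies. Keep $\tau'=\min\{\tau,R\}$ boxes and put $m=\lceil R/\tau'\rceil\le2^q$. Number the points of box $i$ by $\iota=1+\alpha+2^i\alpha'$. From each retained box, select an initial segment of at most $m$ points, with $R-1$ points selected in total.

**Step 3: the bands and signs.** Take $\tau'+1$ disjoint groups of $B'=\lfloor B/(\tau'+1)\rfloor$ bands, one for each retained box and one spare. Then $m/B'\le8R/B<1$.

Pair the $\iota$th wave of a box with the $\iota$th vector (8) on that box's group. Let $v_0$ be the first vector (8) on the spare group. The row and column sums of $X^\sharp$ vanish. Its column space lies in the span of $f,g,h_1,\dots,h_{R-1}$, so
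$$\nu(T)\le2(R+1)/n+2m/B'\le CR/B.$$
Thus $X^\sharp$ is a decoy.

The Rudin–Shapiro signs $\varepsilon_0,\varepsilon_1,\ldots\in\{\pm1\}$ satisfy $|\sum_{\alpha<l}\varepsilon_\alpha z^\alpha|\le5\sqrt l$ for all $l$ and all $|z|=1$ (Rudin 1959). For nonnegative monotone weights $w_\alpha$, summation by parts gives
$$\Big|\sum_{\alpha<l}\varepsilon_\alpha w_\alpha z^\alpha\Big|\le10\sqrt l\,\max_\alpha w_\alpha. \tag{11}$$
Give the wave indexed by $(\alpha,\alpha')$ the sign $\varepsilon_\alpha\varepsilon_{\alpha'}$.

Fix a pixel and a band. At most one box contributes to that entry of the sum in (9). Its selected points form a rectangle and one partial row. The phases of $h_j$ and $v_j$ are affine in $(\alpha,\alpha')$. Expand both cosines into exponentials. By (10), each resulting sum over the rectangle or the row factors into a sum over $\alpha$ and a sum over $\alpha'$. Then (11) bounds the entry by $C\delta\sqrt{m/(nB')}$.

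The first term of (9) obeys the same bound, because $1/N\le\delta$. Hence
$$\|G_0\|_\infty\le C\delta\sqrt{R/(nB)}=C\lambda\sqrt{R/K}.\qquad∎$$

### D. Sampling and Curvature Estimates

Fix a 1-Lipschitz function $\varphi$ with $\varphi(0)=0$. Write $1_\Omega$ for the indicator matrix of $\Omega$, and put
$$\mathcal E_\varphi(H)=\sum_{k,j}\big((1_\Omega)_{kj}-\rho\big)\varphi(H_{kj}).$$
We use $\varphi(t)=|t|$ and $\varphi(t)=\max\{t,0\}$, and write $\mathcal E_+$ for the latter choice.

**Lemma 4.** *For fixed subspaces, each of the following holds with high probability.*

*(a) If $\nu(T)\le\nu\le\rho/\log n$, then $|\mathcal E_\varphi(H)|\le C\sqrt{\rho\nu\log n}\,\|H\|_1$ for all $H\in T$.*

*(b) If $\nu(T_i)\le\nu$ for each $i$, with $T_i=\{0\}$ allowed, and $1\le\ell\le N$, then for all $H$,*
$$|\mathcal E_\varphi(H)|\le C\sqrt{\log n}\,\big(\ell^{-1}+\ell\sqrt\nu\big)\|H\|_1+C\big(\sqrt{\rho n\log n}+\ell\sqrt{B+\log n}\big)\sum_i\|P_{T_i^\perp}D_iH\|_*.$$

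*Proof.* We use symmetrization and contraction, as in the sampling of subspaces of $L_1$ (Talagrand 1990). Let $\Xi$ be $1_\Omega$ with independent random signs, and let $q=\lceil12\log n\rceil$. For every bounded set $\mathcal H$, Lemma 6.3 and Theorem 4.12 of Ledoux and Talagrand (1991) give
$$\Big\|\sup_{H\in\mathcal H}|\mathcal E_\varphi(H)|\Big\|_{L^q}\le4\Big\|\sup_{H\in\mathcal H}|\langle\Xi,H\rangle|\Big\|_{L^q}. \tag{12}$$
By Markov's inequality, the supremum on the left exceeds $e$ times the right side with probability at most $n^{-12}$. Taking a maximum over $nB$ entries costs at most a factor $(nB)^{1/q}\le C$ in $L^q$.

(a) Let $\mathcal H$ be the $\ell_1$ unit ball of $T$. The supremum on the right of (12) is at most $\|P_T\Xi\|_\infty$. Each entry of $P_T\Xi$ is a sum of independent centered terms bounded by $\nu$, with total variance at most $\rho\nu$. Bernstein's inequality bounds its $L^q$ norm by $C(\sqrt{q\rho\nu}+q\nu)\le C\sqrt{\rho\nu\log n}$.

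(b) Let $\Pi$ project onto the frequencies with $|k_1|,|k_2|<N/\ell$. It is translation invariant and has rank at most $9n/\ell^2$, so its rows have norm at most $3/\ell$.

Put $A_i=D_i\Delta^\dagger(I-\Pi)$, so that $I=\Pi+\sum_iD_i^\top A_i$. For $|k_i|\le N/2$, the eigenvalues of $\Delta$ are at least $16(k_1^2+k_2^2)/n$. Therefore
$$\|A_i\|\le\ell,\qquad\|A_i\|_F^2\le\operatorname{tr}\Delta^\dagger\le Cn\log n.$$
Decompose
$$\langle\Xi,H\rangle=\Big\langle\Pi\Xi+\sum_iD_i^\top P_{T_i}(A_i\Xi),\,H\Big\rangle+\sum_i\langle A_i\Xi,\,P_{T_i^\perp}D_iH\rangle.$$

In the first inner product, each entry of the left matrix is a linear form in $\Xi$ whose coefficients have Euclidean norm at most $3/\ell+4\ell\sqrt\nu$. By Hoeffding's inequality, the largest entry has $L^q$ norm at most $C\sqrt{\log n}(\ell^{-1}+\ell\sqrt\nu)$.

For a unit vector $z\in\mathbb R^B$, the function $\Xi\mapsto\|A_i\Xi z\|$ is convex and $\ell$-Lipschitz, with mean at most $\sqrt\rho\|A_i\|_F$. Such a function of independent $[-1,1]$ variables exceeds its mean by $t\ell$ with probability at most $e^{-t^2/8}$ (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). A union bound over a $1/2$-net of size $5^B$ shows that $\|A_i\Xi\|$ has $L^q$ norm at most $C(\sqrt{\rho n\log n}+\ell\sqrt{B+\log n})$.

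Now apply (12) to the unit ball of the norm on the right side of (b), with its constants omitted. ∎

**Lemma 5.** *Let $X^\sharp$ have rank $R$, tangent space $T$, and pseudoinverse $M$. Put $\kappa=\|M\|_\infty$. If $\operatorname{rank}(X^\sharp+H)\le R$ and $t=\|H\|_1<1/\kappa$, then some $\tilde H\in T$ satisfies*
$$\|H-\tilde H\|_1\le\frac{\kappa t^2}{1-\kappa t}.$$

*Proof.* As an operator on $\ell_\infty$, the matrix $MH$ has norm at most $\kappa t<1$. Set
$$\tilde H=H(I+MH)^{-1}=\sum_{j\ge0}(-1)^jH(MH)^j.$$
The distance bound follows from $\|AMH\|_1\le\kappa t\|A\|_1$.

If $z\in\ker(X^\sharp+H)$, then $(I+MH)z=z-MX^\sharp z\in\ker X^\sharp$. The map $I+MH$ is injective, and the first kernel has at least the dimension of the second. Hence it maps the first kernel onto the second.

For $z'\in\ker X^\sharp$, the vector $z=(I+MH)^{-1}z'$ therefore satisfies $\tilde Hz'=Hz=-X^\sharp z$. This is annihilated by every left null vector of $X^\sharp$, so $\tilde H\in T$. ∎

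### E. Proofs of Theorems 2 and 3

Scale the decoy so that $X^\sharp<X_0$ entrywise and $\|X^\sharp\|_1\le\epsilon$. Then $Y=X^\sharp$ on $\Omega$, and $Y>X^\sharp$ elsewhere. For every $H$,
$$\begin{aligned}\|Y-X^\sharp-H\|_1-\|Y-X^\sharp\|_1&\ge\sum_\Omega|H_{kj}|-\sum_{\Omega^c}H_{kj}\\&=\rho\|H\|_1-(1-\rho)\mathbf 1^\top H\mathbf 1+2\mathcal E_+(H).\end{aligned} \tag{13}$$
The row and column sums of $X^\sharp$ vanish, so $\mathbf 1^\top H\mathbf 1=0$ for all $H$ in its tangent space $T$.

**Proof of Theorem 2.** Use Lemma 3 for the directional form. For the stacked form, use Lemma 1, whose subgradient bound equals $C\lambda R/K$. In both cases, (6) gives $\|G\|_\infty\le\lambda\rho/2$.

By (6) and Lemma 4(a), with high probability $|\mathcal E_+(H)|\le\rho\|H\|_1/4$ on $T$. Then (13) and the subgradient inequality give
$$F(X^\sharp+H)-F(X^\sharp)\ge(\lambda\rho-\|G\|_\infty)\|H\|_1\ge\tfrac12\lambda\rho\|H\|_1\qquad(H\in T).$$

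As in Gong, Lai, and Ma (2026), linear growth on the tangent space yields a sharp local minimum. Indeed, by Lemma 5 every small feasible perturbation $H$ is within $O(\|H\|_1^2)$ of $T$, and $F$ is Lipschitz. This gives the claimed growth near $X^\sharp$. The same $X^\sharp$, $G$, and event work for every larger $\lambda$. ∎

**Proof of Theorem 3.** Since $\Lambda\le B$, the hypothesis gives $n\ge CB^3/\rho^4$. Let $X^\sharp$ be $\sigma$ times the decoy of Lemma 1, with $\sigma>0$ small.

Apply Lemma 4(b) with $T_i=\{0\}$ and $\ell=C_1\sqrt{\log n}/\rho$, where $C_1$ is a large constant. Since $B/\rho^2\le\sqrt n$, we have $\ell^2(B+\log n)=O(\sqrt n\log^2n)=o(n)$. Using $\lambda\le1/\sqrt n$ and $\rho\le c/\log n$, we obtain with high probability
$$2|\mathcal E_+(H)|\le\frac\rho4\|H\|_1+\frac{J(H)}{2\lambda}\qquad\text{for all }H.$$

Put $t=\rho/(5\kappa)$, with $\kappa$ as in Lemma 5. Consider a feasible $X^\sharp+H$ with $\|H\|_1=t$. Lemma 5 gives $|\mathbf 1^\top H\mathbf 1|\le\rho t/4$. The triangle inequality gives $J(X^\sharp+H)-J(X^\sharp)\ge J(H)-2J(X^\sharp)$. By (13) and Lemma 1,
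$$F(X^\sharp+H)-F(X^\sharp)\ge\lambda\rho t-2J(X^\sharp)\ge\sigma\Big(c\rho^2\sqrt{\Lambda/R}-CR^{3/2}/\sqrt n\Big).$$
The right side is positive, because $\rho^4\Lambda n$ exceeds a sufficiently large multiple of $R^4$.

Thus the minimum of $F$ over the compact set $\{\operatorname{rank}X\le R,\ \|X-X^\sharp\|_1\le t\}$ is attained at distance less than $t$ from $X^\sharp$. Any such point $\hat X$ is a local minimizer of (1). Both $t$ and $\|X^\sharp\|_1$ are proportional to $\sigma$, so $\|\hat X\|_1\le\epsilon$ for small $\sigma$. ∎

### F. Proofs of Proposition 1 and the Corollaries

**Proof of Proposition 1.** Let $T_i$ be the tangent space at $D_iX_0$, so that $\nu(T_i)\le2\mu r/B$. Apply Lemma 4(b) with $\varphi(t)=|t|$ and $\ell=C_1\sqrt{\log n}$, where $C_1$ is large. The rank condition makes the first coefficient at most $1/24$, and it implies $B\ge\log n$. The upper bound on $\lambda$ makes the second coefficient at most $1/(4\lambda)$. Since $\rho\le1/3$,
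$$\|P_\Omega H\|_1\le\frac38\|H\|_1+\frac1{4\lambda}\sum_i\|P_{T_i^\perp}D_iH\|_*\qquad\text{for all }H.$$

Put $\zeta=\sqrt{\mu r/(nB)}$. The entries of $\sum_iD_i^\top L_iV_i^\top$ have modulus at most $4\zeta$. The subgradient and triangle inequalities give
$$\begin{aligned}F(X_0+H)-F(X_0)&\ge-4\zeta\|H\|_1+\sum_i\|P_{T_i^\perp}D_iH\|_*+2\lambda\big(\|H\|_1-2\|P_\Omega H\|_1\big)\\&\ge(\lambda/2-4\zeta)\|H\|_1.\end{aligned}$$
This is positive for $H\ne0$, because $\lambda\ge10\zeta$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1.

For the lower bounds, take $X_0=\mathbf 1\mathbf 1^\top$ and $\epsilon=1$. Use Theorem 2 with $\rho=1/10$, or Theorem 3 with $\rho=c/\log n\le1/10$ and $R=B-1$. If the relevant range of $R$ is empty, the claim follows from $R^\star\ge1$.

By Markov's inequality, $|\Omega|\le nB/4$ with probability at least $3/5$. So some $\Omega$ satisfies both this bound and the theorem's conclusion. For the resulting local minimizer $\hat X$,
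$$F(\hat X)\ge2\lambda(|\Omega^c|-1)>2\lambda(|\Omega|+1)\ge F(X_0).$$
Since $X_0$ has rank one, $\hat X$ is spurious. Finally, $\lambda=1/\sqrt n$ gives $\Lambda=B$ and $K\ge B$. In that case, the size condition of Theorem 3 becomes $n\ge CB^3\log^4n$. ∎

**Proof of Corollary 2.** For part 1, the chosen $\lambda$ lies in the range of Proposition 1, and $\Lambda=100\mu r\in[1,n]$. Combine Proposition 1 with Theorem 1.

For part 2, let every band of $X_0$ equal $2+(-1)^{x+y}$. Assumption 1 holds with $\mu=r=1$. Theorem 2 at $\Lambda=1/4$ gives one choice of outlier values and one event that cover all $\Lambda\ge1/4$. For $\Lambda<1/4$, both forms satisfy
$$F(0)-F(X_0)\le2\lambda\|X_0\|_1-J(X_0)\le\big(4\sqrt\Lambda-2\sqrt2\big)\sqrt{nB}<0.$$
A global minimizer of (1) exists by coercivity, and it then differs from $X_0$. ∎
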